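# A Sharp Existence Theorem of Simultaneous Zero Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a system of upper semi-continuous, convex-valued mappings that consists of many blocks. Each block has its own variables, which range over a compact, convex set, and satisfies a boundary condition on that set, but it may depend on the variables of all blocks. Under the tangent cone condition the blocks have a common zero point. Under other conditions this can fail, even if every single block is forced to have a zero point. We determine, up to a sublinear term, how many blocks can always be made to vanish at one point. The boundary conditions are of finitely many types, each given by a semialgebraic, lower semi-continuous field of closed convex cones. The system may also contain auxiliary equations of the classical kind, all of which have to hold. We obtain an existence theorem from every cohomology theory of a certain kind with coefficients in a discrete valuation ring. We then prove that finitely many such theories, derived from complex cobordism, give the best possible bound; this part uses the auxiliary equations. Asymptotically, the guaranteed number of blocks is therefore a maximum of finitely many linear forms with rational coefficients in $[0,1]$. Every such maximum occurs for sign conditions on simplices. We also derive an intersection theorem for several coverings.

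*Keywords:* zero point, boundary condition, normal cone, coupled system, valuation, complex cobordism, intersection point.

## 1 Introduction

Large models are usually assembled from blocks, such as the players of a game or the markets of an economy. The equations of a block depend on all variables of the model, but the boundary condition that secures a solution is checked for one block at a time. With the classical conditions this causes no difficulty, because normal and tangent cones of a product are products.

Herings, Koshevoy, Talman and Yang (2002) unified the zero point theorems that follow from Eaves (1971) and Fan (1972). They allowed the values of a mapping to be constrained by general convex sets, and on a polytope by cones attached to the faces. They also asked what kind of solution remains when their conditions are not met. Once general cones are admitted, there are further conditions that force a zero point, for instance the homotopy conditions of Musin (2016). Such conditions need not survive the formation of products. Holsztyński (1969, 1976) studied this phenomenon for universal mappings, giving both counterexamples and a positive result for orientable manifolds.

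In this paper we ask how much survives. Given the boundary conditions of the blocks, how many blocks can always be solved simultaneously? The answer need not be all or almost none. We give a sign condition on three equations under which two blocks need not have a common zero point, while among any three blocks some two have one. Among $k$ such blocks the exact guarantee is $\lceil k/2\rceil$.

Our main result answers the question asymptotically for all conditions given by semialgebraic, lower semi-continuous fields of closed convex cones. Suppose there are $k_j$ blocks with condition $Y_j$, $j=1,\ldots,q$, and let $s(k)$ be the guaranteed number of solved blocks. To each condition and each *valued theory* $W$ we attach a rational number $\rho_W(Y_j)\in[0,1]$. It measures the order of one cohomology class. We prove that
$$s(k)\ \ge\ \sum_j k_j\,\rho_W(Y_j)$$
for every $W$ and $k$, and that there is a finite set $\mathcal W$ of theories with
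$$s(k)\ =\ \max_{W\in\mathcal W}\sum_j k_j\,\rho_W(Y_j)+o(k_1+\cdots+k_q).$$
In the definition of $s(k)$ a system may contain auxiliary variables and equations that satisfy the tangent cone condition. The lower bound holds in particular without them. The systems that show its optimality do use them, and we do not know when they can be dispensed with.

The closest earlier result is the nilpotence theorem of Devinatz, Hopkins and Smith (1988) and Hopkins and Smith (1998); see Balmer (2020) for an abstract version. It decides by means of residue fields whether some smash power of a map is null. In our setting this separates the fraction one from all smaller fractions, but does not determine those. Our formula is a quantitative counterpart in which discrete valuation rings replace fields. Its algebraic model is the valuation theorem of Rees (1956) for powers of an ideal.

The proof borrows several ideas. Descent along blow-ups and finite covers is modelled on Bhatt and Scholze (2017). Enlarging a ring step by step to test nilpotence occurs in Burklund, Schlank and Yuan (2022). The approximation of valuation rings by regular rings through alterations is taken from Antieau and Datta (2021). The passage from complex cobordism to the sphere rests on the vanishing theorem of Hopkins and Smith.

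Section 2 defines the problem and translates it into stable homotopy theory. Section 3 contains the main results and proves the existence part. Section 4 proves sharpness. Section 5 treats polytopes and characterizes the possible growth functions, and Section 6 gives the intersection theorem.

## 2 The Coupled Zero Point Problem

For a non-empty, compact, convex set $Z\subset\mathbb R^d$, let $N(Z,z)$ and $T(Z,z)$ denote the normal and the tangent cone at $z$. By a *correspondence* we mean an upper semi-continuous mapping with non-empty, compact, convex values.

**Definition 2.1** A *boundary condition* consists of a non-empty, compact, convex, semialgebraic set $X\subset\mathbb R^n$ and a lower semi-continuous mapping $Y$ with semialgebraic graph that assigns to each $x\in X$ a closed convex cone $Y(x)\subset\mathbb R^m$.

The tangent cones $Y(x)=T(X,x)$ are an example. Another is a polytope with semialgebraic closed convex cones attached to its faces, a larger face having a larger cone. We do not require $m=n$.

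Fix boundary conditions $(X_j,Y_j)$, $j=1,\ldots,q$, with values in $\mathbb R^{m_j}$. For $k\in\mathbb N^q$ put $|k|=\sum_jk_j$ and $m(k)=\sum_jk_jm_j$. Consider blocks $i=1,\ldots,|k|$, of which $k_j$ have type $j$. Write $j(i)$ for the type of block $i$, and $X(k)=\prod_iX_{j(i)}$.

**Definition 2.2** A *system of size $k$* consists of a non-empty, compact, convex set $Z\subset\mathbb R^d$, $d\ge0$, and correspondences $\phi_0,\phi_1,\ldots,\phi_{|k|}$ on $Z\times X(k)$ such that, for all $(z,x)$,
$$\phi_0(z,x)\cap T(Z,z)\ne\emptyset,\qquad \phi_i(z,x)\cap Y_{j(i)}(x_i)\ne\emptyset\quad(i\ge1).$$
A zero point of $\phi_0$ is a *state*. Block $i$ is *solved* at $(z,x)$ if $0\in\phi_i(z,x)$. We let $s(k)$ be the largest $r$ such that every system of size $k$ has a state at which at least $r$ blocks are solved.

For $d=0$ there are no auxiliary equations and every point is a state. Placing two systems side by side shows that $s(k+k')\le s(k)+s(k')$. Hence the limit $\bar s(k)=\lim_n s(nk)/n$ exists.

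Equations satisfying the conditions of Theorem 3.1 of Herings et al. (2002) can be included among the auxiliary ones. Their proof produces a compact, convex set $Q$ and a correspondence $\psi$ on $Q$ whose stationary points project to zero points. If $\kappa$ bounds $\psi$, subtract from $\psi$ the vectors of $N(Q,\cdot)$ of length at most $\kappa$. The resulting correspondence meets the tangent cone, and its zero points are the stationary points of $\psi$.

For a boundary condition $(X,Y)$ define
$$E=X\times\mathbb R^m,\qquad \Gamma=\{(x,w)\in E\mid w^\top y\le0\text{ for all }y\in Y(x)\}.$$
The set $\Gamma$ is semialgebraic, and it is closed because $Y$ is lower semi-continuous. Denote one-point compactification by a superscript $+$. Then $(E^+,\Gamma^+)$ can be triangulated, and projection on $w$ is a homotopy equivalence $E^+\to S^m$. We call its restriction
$$e:\Gamma^+\to S^m$$
the *Euler class* of $Y$.

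Let $\Lambda$ be the part of $\Gamma$ where $\|w\|=1$. The space $\Gamma^+$ is the mapping cone of $\Lambda\to X$, and $X$ is contractible. So if $\Lambda$ is non-empty, $e$ is, up to homotopy equivalence, the suspension of the *Gauss map* $\Lambda\to S^{m-1}$, $(x,w)\mapsto w$.

Let $\Gamma(k,r)$ be the set of points of $\prod_iE_{j(i)}$ that have at least $r$ coordinates $(x_i,w_i)$ in $\Gamma_{j(i)}$. Projection on $w$ defines
$$e(k,r):\Gamma(k,r)^+\to S^{m(k)}.$$
A map is *stably null* if one of its suspensions is null-homotopic.

**Theorem 2.3** *For $r\ge1$ it holds that $s(k)<r$ if and only if $e(k,r)$ is stably null.*

Proof: We may assume $r\le|k|$. Suppose that some system has no state with $r$ solved blocks. At a point of the open set $O_i=\{0\notin\phi_i\}$ there is a unit vector having positive inner product with all elements of $\phi_i$, and it keeps this property nearby. Combine such vectors by a partition of unity on $O_i$, and multiply by a bounded continuous function that is positive exactly on $O_i$. We obtain continuous functions $h_0,\ldots,h_{|k|}$ on $Z\times X(k)$ such that $h_0(z,x)\notin N(Z,z)$ on $O_0$ and $(x_i,h_i(z,x))\notin\Gamma_{j(i)}$ on $O_i$.

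Let $\Gamma_Z$ be the graph of $N(Z,\cdot)$. On $\Gamma_Z\times\Gamma(k,r)$ consider the proper homotopy
$$(z,u,x,w)\mapsto(u,w)-t\,h(z,x),\qquad0\le t\le1.$$
A zero at $t=1$ would be a state with $r$ solved blocks. The final map therefore misses the origin, and its compactification is null-homotopic. The projection $\Gamma_Z\to\mathbb R^d$ is properly homotopic to the homeomorphism $(z,u)\mapsto z+u$. Hence the $d$-th suspension of $e(k,r)$ is null.

Conversely, suppose $e(k,r)$ is stably null. Put $\Gamma'=\Gamma(k,r)\times\mathbb R^{d'}$ and $d=m(k)+d'$, and write points of $\Gamma'$ as $(x,z)$ with $z=(w,u)\in\mathbb R^d$. The Gauss map $\Lambda'\to S^{d-1}$ of $\Gamma'$ is stably null, and $\dim\Lambda'\le\dim X(k)+d-1$. For large $d'$ it is null-homotopic by Freudenthal's theorem. Let $H_t$ be a homotopy from a constant map to it, and define
$$G(x,tz)=H_t(x,z)\quad(0\le t\le1),\qquad G(x,tz)=tz\quad(t\ge1),$$
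for $(x,z)\in\Lambda'$. Every $x\in X(k)$ occurs here when $d'\ge1$. The function $G$ is continuous and nowhere zero on $\Gamma'$. Let $Z$ be the ball of radius two. By Tietze's theorem $z-G(x,z)$ extends to a continuous function $h:X(k)\times\mathbb R^d\to Z$. Put $\phi_0(z,x)=h(x,z)-z$. This lies in $T(Z,z)$, and no state satisfies $(x,z)\in\Gamma'$.

Finally, for each type there is a continuous $f_j:E_j\to\mathbb R^{m_j}$ with $f_j(x,w)\in Y_j(x)$ that vanishes only on $\Gamma_j$. Indeed, if $(x,w)\notin\Gamma_j$, the theorem of Michael (1956) gives a continuous selection $\sigma$ of $Y_j$, of norm at most one, with $w^\top\sigma(x)>0$. These selections can be combined as in the first paragraph. With $\phi_i(z,x)=f_{j(i)}(x_i,w_i)$, fewer than $r$ blocks are solved at every state. □

## 3 The Existence Results

We use the standard language of spectra, ring spectra and modules, as in Lurie (2017). Associative means $\mathbb E_1$ and commutative means $\mathbb E_\infty$. The sphere spectrum is $\mathbb S$. For a spectrum $H$ we write $H[\tau]=H\wedge\Sigma^\infty_+\mathbb N$. Tensor products without a subscript are taken over the commutative ring $\mathbb S[\tau]$.

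**Definition 3.1** A *valued theory* is an associative $\mathbb S[\tau]$-algebra $W$ with $\pi_*W=V[\beta^{\pm1}]$, where $\beta$ has degree two, $V$ is a discrete valuation ring with valuation $v$, and $0<v(\tau)<\infty$. For a boundary condition $Y$, let $e_W\in\widetilde W^m(\Gamma^+)$ be the pull-back under $e$ of the generator of $\widetilde W^m(S^m)$. The *rate* of $Y$ in $W$ is
$$\rho_W(Y)=\frac{\min\{v(a)\mid a\in V,\ a\,e_W\in\tau\,\widetilde W^m(\Gamma^+)\}}{v(\tau)}.$$

Since $a=\tau$ is allowed, the rate is a rational number in $[0,1]$. The simplest valued theory is periodic ordinary cohomology with coefficients $\mathbb Z_{(p)}$ and $\tau=p^b$. If the Euler class has order $p^\ell$ in $\widetilde H^m(\Gamma^+;\mathbb Z)/p^b$, its rate in this theory is $\ell/b$.

Let $MU$ denote complex cobordism and $MUP$ its periodic version. The latter is a commutative ring spectrum with $\pi_*MUP=\mathbb Z[\xi_1,\xi_2,\ldots][\beta^{\pm1}]$, the $\xi_i$ having degree zero. A *cobordism theory* is a valued theory obtained from some $MUP[\tau,t_1,\ldots,t_N]$ by dividing by a finite regular sequence and localizing at a prime ideal. An example is $MUP[\tau]$ localized at $(\tau)$. For a finite, non-empty set $\mathcal W$ of valued theories put
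$$\Phi_{\mathcal W}(k)=\max_{W\in\mathcal W}\sum_{j=1}^qk_j\,\rho_W(Y_j).$$

**Theorem 3.2** *For every valued theory $W$, every system of size $k$ has a state at which at least $\sum_jk_j\rho_W(Y_j)$ blocks are solved.*

**Theorem 3.3** *For any boundary conditions $Y_1,\ldots,Y_q$ there is a finite, non-empty set $\mathcal W$ of cobordism theories such that*
$$\Phi_{\mathcal W}(k)\le s(k)\le\Phi_{\mathcal W}(k)+o(|k|)\qquad\text{as }|k|\to\infty.$$
*In particular, for a single condition $Y$ the fraction $s(k)/k$ converges to a rational number, the maximum of $\rho_W(Y)$ over all valued theories.*

The role of valuations can be seen in ordinary cohomology. Suppose that $E^+$ carries an $m$-cycle $c_0+p^bc_1$ of degree $p^a$, with the chain $c_0$ lying in $\Gamma^+$. Its $k$-th power has degree $p^{ak}$. A cocycle that vanishes on $\Gamma(k,\ell+1)^+$ takes on this power a value divisible by $p^{b(k-\ell)}$. So the generator can have such a representative only if $\ell\ge(1-a/b)k$. The next two lemmas extend this argument to every valued theory.

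**Lemma 3.4** *There are finite $\mathbb S[\tau]$-modules $M_j$ and maps $\lambda_j:M_j\to\mathbb S[\tau]$ with the following properties, where $M(k)=\bigotimes_jM_j^{\otimes k_j}$ and $\lambda(k)=\bigotimes_j\lambda_j^{\otimes k_j}$.*

1. *Each $\lambda_j$ becomes an equivalence after inverting $\tau$.*
2. *For a ring spectrum $H$, the element $\tau^\ell$ lies in the image of $\lambda(k):\pi_0(H[\tau]\otimes M(k))\to\pi_0H[\tau]$ if and only if $e(k,\ell+1)$ vanishes in $H$-cohomology.*
3. *For an associative $\mathbb S[\tau]$-algebra $W$, the image of $\lambda_j:\pi_0(W\otimes M_j)\to\pi_0W$ is $\{a\mid a\,e_W\in\tau\widetilde W^{m_j}(\Gamma_j^+)\}$.*

Proof: We drop the index $j$ while constructing $M$. Put $A=\Sigma^{-m}\Sigma^\infty\Gamma^+$ and identify $\Sigma^{-m}\Sigma^\infty E^+$ with $\mathbb S$. The inclusion is then $e:A\to\mathbb S$. Consider the filtered spectrum $A\to\mathbb S=\mathbb S=\cdots$, with $A$ in weight zero. The sum of its terms is a graded $\mathbb S[\tau]$-module $D$, on which $\tau$ acts by the structure maps. It has a free cell of weight zero for each cell of $\Gamma^+$ and a free cell of weight one for each other cell of $E^+$, the base point excepted. Equivalently, $D$ is the pushout of
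$$A[\tau]\xleftarrow{\ \tau\ }A[\tau]\xrightarrow{\ e\ }\mathbb S[\tau].$$
Let $\iota:\mathbb S[\tau]\to D$ be the inclusion of the positive weights, and let $M$ and $\lambda$ be the duals of $D$ and $\iota$.

Part 1 is clear from the pushout. So is Part 3, since $a:\mathbb S[\tau]\to W$ extends over $D$ exactly when $e^*a$ is divisible by $\tau$.

For Part 2, let $D(k)$ be the dual of $M(k)$. Weights of cells add under products. Hence the weight $w$ term $D(k)_w$ is the desuspension of $\Gamma(k,|k|-w)^+$, and it equals $\mathbb S$ for $w\ge|k|$. As $D(k)$ is finite, a map $D(k)\to H[\tau]$ is a sum of homogeneous maps. So $\tau^\ell$ is in the image if and only if it is the restriction of a map that lowers weights by $w=|k|-\ell$.

Such a map is a filtered map to the filtered spectrum that is zero below weight $w$ and equal to $H$ from weight $w$ on. This is the same as a map $\mathbb S/D(k)_{w-1}\to H$. It restricts to $\tau^\ell$ when it extends the unit of $H$. Such an extension exists exactly when the unit vanishes on $D(k)_{w-1}$, the desuspension of $\Gamma(k,\ell+1)^+$. □

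Let $W$ be an associative $\mathbb S[\tau]$-algebra such that $\pi_0W$ is a commutative domain in which $\tau\ne0$. A *generating pair* for $M_j$ over $W$ consists of $y\in\pi_0(W\otimes M_j)$ and an $\mathbb S[\tau]$-linear map $\mu:M_j\to W$ whose $W$-linear extension $\bar\mu$ satisfies $\bar\mu(y)=1$.

**Lemma 3.5**

1. *If $\pi_*W=V[\beta^{\pm1}]$ for a valuation domain $V$, not necessarily discrete, then a generating pair exists.*
2. *Let $(y,\mu)$ be a generating pair and $f=\lambda_j(y)$. Then $\mu=f^{-1}\lambda_j$ after inverting $\tau$. The image of $\lambda_j$ in $\pi_0W$ is generated by $f$, and $f$ divides $\tau$.*

Proof: Finitely generated torsion-free $V$-modules are free, so $V$ is coherent and $\pi_*(W\otimes M_j)$ is finitely presented. Choose a finite free $W$-module $F_0$ and a map $F_0\to W\otimes M_j$ that is surjective on homotopy groups. Its fibre $F_1$ has free homotopy groups and is therefore a free module. It follows that every homomorphism $\pi_*(W\otimes M_j)\to\pi_*W$ is induced by a module map. By Lemma 3.4(1), $\pi_0(W\otimes M_j)$ modulo torsion is free of rank one. Let $y$ represent a generator, and realize the dual functional by $\bar\mu$.

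For Part 2, $\lambda_j$ is an equivalence after inverting $\tau$. Thus $\mu=a\lambda_j$ for some $a\in\pi_0W[\tau^{-1}]$, and evaluation at $y$ gives $af=1$. Since $\pi_0W$ embeds in its localization, $\lambda_j(y')=f\bar\mu(y')$ for all $y'$. The image is therefore $(f)$. It contains $\tau$ by Lemma 3.4(3). □

Proof of Theorem 3.2: Choose generating pairs $(y_j,\mu_j)$ and put $f_j=\lambda_j(y_j)$. By Lemmas 3.4(3) and 3.5, $\rho_W(Y_j)=v(f_j)/v(\tau)$. Let $\ell=s(k)$. By Theorem 2.3 and Lemma 3.4(2) there is $y\in\pi_0M(k)$ with $\lambda(k)(y)=\tau^\ell$. Multiplying the maps $\mu_j$ in $W$ gives a map $M(k)\to W$. It sends $y$ to $\tau^\ell\prod_jf_j^{-k_j}$, which must therefore lie in $V$. Hence $\ell\,v(\tau)\ge\sum_jk_jv(f_j)$. □

**Example 3.6** Let $Y(x)=A^{-1}T(X,x)$ for a nonsingular matrix $A$. The Euler class is a homotopy equivalence, as in the proof of Theorem 2.3. Its rate is one in every theory, and all blocks can be solved. This is the classical result.

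**Example 3.7** Let $X$ be the unit ball in $\mathbb R^4$ and $h:S^3\to S^2$ the Hopf map. Put $Y(x)=\{y\in\mathbb R^3\mid y^\top h(x)\le0\}$ on the boundary and $Y(x)=\mathbb R^3$ in the interior. The Gauss map is $h$, whose third smash power is not stably null. So any three blocks have a common zero point. However, $\widetilde W^3(S^4)=0$ for every valued theory. By Theorem 3.3, $s(k)=o(k)$.

## 4 Sharpness of the Bound

We use three known results.

**(A)** Let $P$ be a commutative ring spectrum with homotopy groups in even degrees, and let $g\in\pi_0P$ be a non-zero-divisor. Then the cofibre $P/g$ of multiplication by $g$ admits the structure of an associative $P$-algebra. See Strickland (1999) and Angeltveit (2008), or Hahn and Wilson (2018).

**(B)** For every finitely generated domain $C$ there is a proper, surjective, generically finite morphism from a regular integral scheme to $\operatorname{Spec}C$. See de Jong (1996).

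**(C)** Fix a prime $p$ and $\varepsilon>0$, and let $N$ be sufficiently large. If a $p$-local spectrum $G$ has no homotopy below degree $-N$, then every element of $\pi_0G$ of Adams–Novikov filtration at least $\varepsilon N$ is zero. A composite of $i$ maps that become null after smashing with $MU$ has filtration at least $i$. This vanishing theorem is due to Hopkins and Smith. See Hopkins, Palmieri and Smith (1999), Mathew (2018), and Burklund, Hahn and Senger (2023, Appendix B).

The main step is to prove the bound with complex cobordism in place of the sphere. Put $R=MUP[\tau]$ and $L=\pi_0R=\mathbb Z[\tau,\xi_1,\xi_2,\ldots]$. Throughout, $P$ denotes a ring $R[t_1,\ldots,t_N]$.

A $P$-module $U$ is *$(k,\ell)$-split* if there is a $P$-linear map $\sigma:U\to M(k)\otimes U$ whose composite with $\lambda(k)\otimes U$ is multiplication by $\tau^\ell$. Iterating $\sigma$ shows that $U$ is then $(nk,n\ell)$-split for all $n$.

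We call $U$ *$\mathcal W$-good* if, for all $k$ and all integers $\ell\ge\Phi_{\mathcal W}(k)$, multiplication on $U$ by some power of $\tau$ factors through a $(k,\ell)$-split module. We call $U$ *good* if it is $\mathcal W$-good for some finite, non-empty set $\mathcal W$ of cobordism theories. A module killed by a power of $\tau$ is good. Goodness is preserved by tensoring with any $P$-module, and by extension and restriction of scalars along $P\to P[t]$.

**Lemma 4.1** *The good $P$-modules are closed under shifts, cofibres and retracts.*

Proof: Enlarging $\mathcal W$ preserves $\mathcal W$-goodness, so we may fix $\mathcal W$, $k$ and $\ell$. Let $C$ be the cofibre of $\lambda(k)$, and let $\theta:\mathbb S[\tau]\to C$ be $\tau^\ell$ times the canonical map. Then $U$ is split if and only if $\theta\otimes U=0$. Since $C$ is finite and $C[\tau^{-1}]=0$, some power $\tau^c$ acts as zero on $C$.

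Let $U'$ and $U''$ be split and let $\partial:U''\to\Sigma U'$ be any map. For $n=1,2$ form the triangles
$$U'\xrightarrow{\,i_n\,}U_n\xrightarrow{\,p_n\,}U''\xrightarrow{\,\tau^{nc}\partial\,}\Sigma U'.$$
We claim that $U_2$ is split. There is $\psi:U_2\to U_1$ with $\psi i_2=i_1$ and $p_1\psi=\tau^cp_2$. As $U'$ is split, $\theta\otimes U_1=\alpha p_1$ for some $\alpha:U''\to C\otimes U_1$. Hence
$$(C\otimes\psi)(\theta\otimes U_2)=(\theta\otimes U_1)\psi=\tau^c\alpha p_2=0.$$
As $U''$ is split, $\theta\otimes U_2=(C\otimes i_2)\zeta$ for some $\zeta$. The last display gives $(C\otimes i_1)\zeta=0$. But $C\otimes i_1$ has a retraction, because $C\otimes\tau^c\partial=0$. So $\zeta=0$, which proves the claim.

Now invert $\tau$ in the morphism groups of the homotopy category of $P$-modules. The result is again triangulated (Balmer, 2010, Section 3). In it, $U_2$ is isomorphic to the fibre of $\partial$, and every morphism is a power of $\tau$ times an original one. So the objects isomorphic to split modules form a triangulated subcategory. Their retracts form a thick subcategory. These retracts are exactly the modules on which a power of $\tau$ factors through a split module. □

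To a presentation $B=L[t_1,\ldots,t_N]/(g_1,\ldots,g_c)$ of an $L$-algebra we attach the $P$-module
$$K=P/g_1\otimes_P\cdots\otimes_PP/g_c.$$
Since $g^2$ acts as zero on $P/g$, every element of the radical of $(g_1,\ldots,g_c)$ acts nilpotently on $K$. We also note:

$(*)$ If $g$ acts nilpotently on $U$ and $U/g$ is good, then $U$ is good.

Indeed, for large $n$ the module $U$ is a retract of $U/g^n$, which is built from $n$ copies of $U/g$. We call $B$ *good* if $K$ is good, and *bad* otherwise. Part 1 of the next lemma shows that this does not depend on the presentation.

**Lemma 4.2** *Let $B$ and $B'$ be finitely presented $L$-algebras.*

1. *If $B$ is good and there is an $L$-algebra homomorphism $B\to B'$, then $B'$ is good.*
2. *If $B$ is bad, then so is $B/(a)$ for nilpotent $a$, and so is $B[t]/(g)$ for monic $g$ of positive degree.*
3. *If $B$ is bad and $a,b\in B$, then $B[t]/(at-b)$ or $B[t]/(a-bt)$ is bad.*

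Proof: Write $B=L[t]/(g)$ and $B'=L[t']/(g')$, and let the homomorphism send $t_i$ to $a_i(t')$. Let $U$ be the module over $R[t,t']$ attached to the relations $g'$ and $t_i-a_i(t')$. The relations $g$ lie in the ideal generated by these, so they act nilpotently on $U$. Dividing $U$ by them gives a tensor multiple of the module of $B$, which is good. By $(*)$, $U$ is good. As an $R[t']$-module, $U$ is the module of $B'$. This proves Part 1.

The first assertion of Part 2 follows from $(*)$. For the second, lift $g$ to a monic polynomial over $\pi_0P$. Then $P[t]/g$ is a free $P$-module of positive rank, so $K$ is a retract of $K\otimes_PP[t]/g$.

For Part 3, lift $a$ and $b$ to $\pi_0P$. Consider the following square of free $P$-modules, in which the vertical maps multiply by $at-b$ and the horizontal maps add:
$$\begin{array}{ccc}P[t]\oplus t^{-1}P[t^{-1}]&\longrightarrow&P[t^{\pm1}]\\ \downarrow&&\downarrow\\ P[t]\oplus P[t^{-1}]&\longrightarrow&P[t^{\pm1}].\end{array}$$
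The upper map is an equivalence and the lower one has fibre $P$. Taking vertical cofibres yields a triangle
$$P\to U_0\oplus U_1\to U_0[t^{-1}],$$
with $U_0=P[t]/(at-b)$ and $U_1\simeq P[t]/(a-bt)$. Tensor it with $K$. If both algebras in Part 3 are good, then the second and third terms are good, and hence so is $K$. □

**Theorem 4.3** *The module $R$ is good.*

Proof: Suppose that $L$ is bad.

*Step 1: a valuation ring.* Starting from $L$, apply Parts 2 and 3 of Lemma 4.2 repeatedly to obtain a sequence of bad algebras. All of them are countable. We can thus arrange that every nilpotent element, monic polynomial and pair of elements that appears is eventually treated. Let $V$ be the colimit.

The ring $V$ is non-zero, since the zero algebra is good. It is reduced, and of any two of its elements one divides the other. So it is a valuation domain. Every monic polynomial of positive degree has a root in $V$, so its fraction field is algebraically closed. A homomorphism from a finitely presented $L$-algebra to $V$ factors through a term of the sequence. By Lemma 4.2(1),

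$(**)$ every finitely presented $L$-algebra that maps to $V$ is bad.

In particular $\tau\ne0$ in $V$, because $L/(\tau)$ is good.

*Step 2: regular approximations.* Every finite subset of $V$ lies in a finitely generated regular subring. To see this, apply (B) to the subring it generates, and embed the function field of the resulting scheme in the fraction field of $V$. By properness, $\operatorname{Spec}V$ maps to that scheme. An affine neighbourhood of the image of the closed point gives the required subring.

Enumerate the elements of $V$ and put $L_n=\mathbb Z[\tau,\xi_1,\ldots,\xi_n]$. We construct regular domains
$$C_n=L_n[t_1,\ldots,t_{N_n}]/(g_1,\ldots,g_{c_n})$$
with compatible $L_n$-algebra maps to $V$, injective for $n\ge1$. Here the $g_i$ form a regular sequence, and the lists of variables and relations for $n+1$ extend those for $n$.

Start with $C_0=L_0$. Given $C_n$, choose a finitely generated regular subring $C\subset V$ containing the image of $C_n[\xi_{n+1}]$ and the $n$-th element of $V$. Choose a surjection $C_n[\xi_{n+1},t']\to C$, where $t'$ is a finite list of new variables. Both rings are regular. Hence the kernel is generated by a regular sequence $g'$ after inverting some element $h$ whose image is a unit of $V$. Adjoin one more variable $t''$, append the relations $ht''-1$ and $g'$ in this order, and obtain $C_{n+1}=C[h^{-1}]$.

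The domains $B_n=C_n[\xi_{n+1},\xi_{n+2},\ldots]$ are finitely presented over $L$ by the same regular sequences, and their colimit is $V$. Let $K_n$ be the module attached to this presentation. Use (A) to choose an algebra structure on $P/g_i$ at the stage where $g_i$ first appears, and extend scalars at later stages. Then $K_0\to K_1\to\cdots$ is a sequence of associative $R$-algebras with $\pi_*K_n=B_n[\beta^{\pm1}]$. Its colimit $K_\infty$ has homotopy ring $V[\beta^{\pm1}]$.

*Step 3: a contradiction.* By Lemma 3.5(1), each $M_j$ has a generating pair $(y_j,\mu_j)$ over $K_\infty$. As the $M_j$ are finite, these pairs and the equations $\bar\mu_j(y_j)=1$ are already defined over some $K_n$. Put $f_j=\lambda_j(y_j)\in B_n$. By Lemma 3.5(2), $f_j$ divides $\tau$. Since $B_n$ is a polynomial ring over the domain $C_n$, it follows that $f_j\in C_n$.

Let $\mathfrak p$ be one of the finitely many primes of height one in $C_n$ that contain $\tau$, and let $v_{\mathfrak p}$ be its valuation. The localization of $B_n$ at $\mathfrak pB_n$ is a discrete valuation ring whose valuation extends $v_{\mathfrak p}$. The corresponding localization $W_{\mathfrak p}$ of $K_n$ is thus a cobordism theory. The generating pairs remain generating pairs over it, so
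$$\rho_{W_{\mathfrak p}}(Y_j)=v_{\mathfrak p}(f_j)/v_{\mathfrak p}(\tau).$$
Let $\mathcal W$ consist of these theories, or of any one cobordism theory if there are none.

Take $\ell\ge\Phi_{\mathcal W}(k)$ and put $f=\prod_jf_j^{k_j}$. The quotient $\tau^\ell/f$ has non-negative valuation at each $\mathfrak p$. At every other prime of height one, both $\tau$ and $f$ are units. Since $C_n$ is normal, $\tau^\ell/f\in C_n$.

Multiply this element with the product of the $y_j$, taking $y_j$ exactly $k_j$ times. The result is an element of $\pi_0(K_n\otimes M(k))$ that $\lambda(k)$ sends to $\tau^\ell$. It defines a $K_n$-linear map $K_n\to K_n\otimes M(k)$, which shows that $K_n$ is $(k,\ell)$-split. So $B_n$ is good, contradicting $(**)$. □

It remains to return from complex cobordism to the sphere.

**Lemma 4.4** *If $e(k,\ell+1)$ vanishes in $MU$-cohomology, then $\bar s(k)\le\ell$.*

Proof: We may assume $\ell<|k|$. Write $e':A'\to\mathbb S$ for the desuspension of $e(k,\ell+1)$. Divide a collection of size $nk$ into $n$ groups of size $k$. Consider the set of points of which at least $i$ groups lie in $\Gamma(k,\ell+1)$, and let $F_i$ be its compactification, desuspended $n\,m(k)$ times. Then
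$$F_n\to\cdots\to F_1\to F_0=\mathbb S$$
is the $n$-th smash power of the filtered spectrum $A'\to\mathbb S$. The cells of $F_i$ have dimension at most $n\dim X(k)$.

Let $H$ be a commutative ring spectrum in which $e'$ vanishes. Then the filtered $H$-module $H\wedge A'\to H$ is the direct sum of $0\to H$ and $H\wedge A'\to0$. The second summand is concentrated in one filtration degree. Its tensor product with any filtered module is a sum of terms of the associated graded module, tensored with $H\wedge A'$, and has null structure maps. The $n$-th power of the first summand is zero in filtration $i\ge1$. Therefore every map $H\wedge F_i\to H\wedge F_{i-1}$, $i\ge1$, is null as a map of $H$-modules.

The class $e'$ vanishes rationally, so it has finite order. For a prime $p$ not dividing this order, take $H=\mathbb S_{(p)}$ to see that $F_1\to\mathbb S$ is $p$-locally null. For the finitely many other primes, take $H=MU$. The dual of $F_i\to\mathbb S$ has Adams–Novikov filtration at least $i$, and its target has no homotopy below degree $-n\dim X(k)$. Fix $\varepsilon>0$. By (C), for $i=\lceil\varepsilon n\rceil$ and large $n$ the map $F_i\to\mathbb S$ is null at every prime, and hence null.

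If fewer than $i$ groups lie in $\Gamma(k,\ell+1)$, then fewer than $\ell n+|k|i$ coordinates lie in their sets $\Gamma_j$. So $e(nk,\ell n+|k|i)$ factors stably through $F_i\to\mathbb S$. Theorem 2.3 gives $s(nk)<\ell n+|k|\lceil\varepsilon n\rceil$. Let $n\to\infty$ and then $\varepsilon\to0$. □

Proof of Theorem 3.3: The lower bound is Theorem 3.2. By Theorem 4.3, $R$ is $\mathcal W$-good for some $\mathcal W$. Write $\Phi=\Phi_{\mathcal W}$, and take $k$ such that $\ell=\Phi(k)$ is an integer. Some power $\tau^c$ on $R$ factors through a $(k,\ell)$-split module. That module is $(nk,n\ell)$-split for every $n$, so $\tau^{n\ell+c}$ lies in the image of $\pi_0(R\otimes M(nk))$.

By Lemma 3.4(2), $e(nk,n\ell+c+1)$ vanishes in $MUP$-cohomology, and therefore in its summand $MU$. Lemma 4.4 gives $n\bar s(k)=\bar s(nk)\le n\ell+c$ for all $n$. Thus $\bar s(k)=\Phi(k)$. By homogeneity this holds for every $k$.

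To obtain a uniform error term, fix an integer $N\ge1$. For given $k\ne0$ put $n=\lceil|k|/N\rceil$, and write $k=nk'+k''$ with $0\le k''_j<n$. Then $|k'|\le N$, so only finitely many vectors $k'$ occur. Subadditivity gives
$$s(k)\le s(nk')+|k''|\le\Phi(nk')+o(n)+qn\le\Phi(k)+q|k|/N+o(|k|).$$
As $N$ is arbitrary, the theorem follows. □

## 5 Zero Points on Polytopes

A *sign condition* is a boundary condition on a polytope that prescribes, on the relative interior of each face, for each coordinate that it be non-negative, non-positive, zero, or unrestricted. Sign conditions realize every Gauss map, up to homotopy and sign.

To see this, let $\gamma:\Lambda_0\to S^{m-1}$ be a map from a finite complex. After subdivision it is homotopic to a simplicial map to the boundary of the cross-polytope. So each vertex of $\Lambda_0$ carries a label that is a unit coordinate vector or its negative. Let $X$ be the simplex on the vertices of $\Lambda_0$. For $x\in\Lambda_0$, let $Y(x)$ be the cone generated by the labels of the smallest face containing $x$. Elsewhere put $Y(x)=\mathbb R^m$.

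This is a sign condition. Its set $\Lambda$ lies over $\Lambda_0$. For $(x,w)\in\Lambda$ we have $w^\top\gamma(x)\le0$, and $(x,-\gamma(x))\in\Gamma$. The segment from $w$ to $-\gamma(x)$ therefore stays in $\Gamma$ and avoids the origin. Consequently $\Lambda$ retracts by deformation onto a copy of $\Lambda_0$, on which the Gauss map is $-\gamma$, normalized. The sign does not affect rates.

The next theorem shows that Theorem 3.3 describes the possible growth functions exactly.

**Theorem 5.1** *Let $\rho^1,\ldots,\rho^h$, $h\ge1$, be vectors in $[0,1]^q$ with rational entries. Then there are sign conditions $Y_1,\ldots,Y_q$ on simplices, with three equations each, such that*
$$s(k)=\max_i\sum_jk_j\rho^i_j+o(|k|).$$

Proof: Write $\rho^i_j=1-a_{ij}/b$ with integers $0\le a_{ij}\le b$. Choose distinct primes $p_1,\ldots,p_h$, and put
$$c=\prod_ip_i^{\,b},\qquad d_j=\prod_ip_i^{\,a_{ij}}.$$
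Let $\Lambda_0$ be a circle with a disc attached by a map of degree $c$. Let $Y_j$ realize the map $\Lambda_0\to S^2$ that collapses the circle and has degree $d_j$ on the disc. For every valued theory,
$$\widetilde W^3(\Gamma_j^+)=V/cV,\qquad e_W=\pm d_j.$$
In ordinary cohomology with $\tau=p_i^b$, the rate of $Y_j$ is $\rho^i_j$.

For a general $W$, at most one $p_i$ is a non-unit in $V$. If there is none, all rates are zero. Otherwise put $u=\min\{v(\tau),v(c)\}$. Then $v(d_j)\ge(a_{ij}/b)u$, also when $p_i=0$ in $V$. An element $a$ satisfies $ad_j\in(\tau,c)$ as soon as $v(a)+v(d_j)\ge u$. Hence
$$\rho_W(Y_j)\le\frac{(1-a_{ij}/b)\,u}{v(\tau)}\le\rho^i_j\qquad\text{for all }j.$$
The result follows from Theorems 3.2 and 3.3. □

**Example 5.2** Take one type, with $c=4$ and $d_1=2$. Theorem 3.2 gives $s(k)\ge\lceil k/2\rceil$. The space $\Gamma^+$ has the homotopy type of a three-dimensional complex. By Hopf's theorem, $e\wedge e$ is determined by its class in $\widetilde H^6(\Gamma^+\wedge\Gamma^+)=\mathbb Z/4$, and this class is $2\cdot2=0$. So $s(2)=1$, and subadditivity gives
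$$s(k)=\lceil k/2\rceil\qquad\text{for all }k.$$
Thus no prescribed pair of blocks need be solvable together, although half of all blocks always are.

Ordinary cohomology does not always give the best bound.

**Example 5.3** The suspended Hopf map $S^5\to S^4$ has order two, so it extends over $S^5\cup_2e^6$. By Adams (1966, Section 12), the extension induces a surjection onto $\widetilde K^0(S^5\cup_2e^6)=\mathbb Z/2$. Compose it with the map
$$\Lambda_0=S^5\cup_4e^6\to S^5\cup_2e^6$$
that is the identity on $S^5$ and has degree two on the top cell. Let $Y$ be a sign condition realizing the composite.

Since $\widetilde H^4(\Lambda_0;G)=0$ for every group $G$, ordinary cohomology gives rate zero. In every valued theory, $\widetilde W^5(\Gamma^+)=V/4V$ and $e_W$ is a multiple of two. As in Theorem 5.1, the rate is at most $1/2$. Now let $KU$ be complex K-theory and take $W=KU_{(2)}[\tau]/(\tau-4)$, which is a valued theory by (A). Here $e_W=2\in\mathbb Z/4$, and the rate equals $1/2$. So at least half of the blocks can always be solved, and asymptotically no larger fraction is guaranteed.

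## 6 Intersection Theorems

We finish with a version of Theorem 3.2 for coverings. For each block $i$, let $\{D^{il}\mid l\in\mathcal J_i\}$ be a finite closed covering of $X(k)$, and let vectors $c^{il}\in\mathbb R^{m_{j(i)}}$ be given. Put
$$C_i(x)=\operatorname{con}\{c^{il}\mid x\in D^{il}\}.$$
We say that the $i$-th covering is *balanced at $x$* if $0\in C_i(x)$.

**Theorem 6.1** *Suppose that $C_i(x)\cap Y_{j(i)}(x_i)\ne\emptyset$ for all $i$ and $x$. Then for every valued theory $W$ there is a point at which at least $\sum_jk_j\rho_W(Y_j)$ of the coverings are balanced.*

Proof: The sets $D^{il}$ are closed and cover $X(k)$, so each $C_i$ is a correspondence. Together they form a system of size $k$ without auxiliary equations, to which Theorem 3.2 applies. □

For tangent cones all rates are one, and all coverings are balanced at a common point. For a single covering of a polytope as in Definition 2.1 this is the tangent cone case of Theorem 5.1 of Herings et al. (2002).

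**Example 6.2** Let $X$ and the labelled complex $\Lambda_0$ be as in Example 5.2. Take $k$ closed coverings of $X^k$, each by six sets indexed by the labels. Suppose that whenever $x_i$ lies in a face of $\Lambda_0$, the point $x$ belongs to a set of the $i$-th covering whose index labels a vertex of that face. Use the labels themselves as the vectors $c^{il}$. By Theorem 6.1, there is a point that lies in two sets with opposite labels in at least $\lceil k/2\rceil$ of the coverings.
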